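\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OLS}{OLS}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\hat\theta^{\mathbf b}}
\newcommand{\td}{\hat\theta^{\mathbf t}}

\title{A Scalar Proof of the Risk Comparison between\\
Top-Down and Bottom-Up Hierarchical Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchy of time series can be forecast top-down, by splitting a forecast of
the total, or bottom-up, by forecasting each part. Das, Kong, Paria and Sen
compared the excess risks of these two strategies in a Gaussian regression
model. In this paper, we give a short, self-contained proof of their theorem
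with the same hypotheses and constants. We treat one regression coefficient at
a time, so that both halves of the theorem follow from the variance formula for
a product of two independent scalars. The argument uses no traces, no auxiliary
estimator and no Wishart distribution. For their Dirichlet example, we show that
the ratio of the risks is at least $\min(K,d)/3$, where $K$ is the number of
parts and $d$ is the dimension, for every sample size $n\ge d+2$.
\end{abstract}

\section{Introduction}
Many forecasting tasks involve a total together with its parts. A retailer, for
instance, needs to anticipate the demand for a product category as well as for
each item in it, and wants the item forecasts to add up to the category
forecast. Two classical strategies guarantee this
\citep{gross1990,hyndman2011}. The \emph{bottom-up} approach fits a model to
every part and adds the results. The \emph{top-down} approach fits a model to
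the total and divides its forecast according to estimated proportions.

\citet{das2023} built a deep probabilistic forecaster on the second strategy,
and supported that choice with a theorem about linear regression on a root with
$K$ children. The theorem gives the top-down excess risk exactly and bounds the
bottom-up excess risk from below. Their proof, the only one we know of, is a
matrix calculation. It splits each error around an auxiliary estimator, removes
the cross terms, and manipulates traces until the mean of the inverse-Wishart
distribution can be quoted.

In this paper, we prove the theorem by a scalar calculation. The main
observation is that the two approaches perform the same two operations in
opposite orders. Bottom-up regresses root values that have been multiplied by
random proportions, while top-down regresses first and then multiplies by the
average proportion. The effect of each operation on a variance takes only a few
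lines to derive, and composing the two effects in the two orders gives the two
halves of the theorem. The tools are classical. Our contribution is the shorter
route through them, and we derive each one where it is needed.

\section{Background}
We write $[n]=\{1,\dots,n\}$, $v[j]$ for the $j$-th entry of $v\in\R^d$, and
$\|\cdot\|$ for the Euclidean norm.

{\bf Least squares.~} For $X\in\R^{n\times d}$ of rank $d$ and $y\in\R^n$, let
$\OLS(y)=(X^\top X)^{-1}X^\top y$. This is the unique $\hat\theta$ for which the
residual $y-X\hat\theta$ is orthogonal to every column of $X$.

{\bf Variance of a product.~} Let $A$ and $Y$ be independent real random
variables with finite variances. Substituting $\E[Y^2]=\Var[Y]+(\E Y)^2$ into
$\Var[AY]=\E[A^2]\,\E[Y^2]-(\E A)^2(\E Y)^2$ gives the formula of
\citet{goodman1960},
\begin{equation}\label{eq:product}
\Var[AY]=\Var[A]\,(\E Y)^2+\E[A^2]\,\Var[Y].
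\end{equation}

Earlier work bearing on this paper concerns (i) hierarchical forecasting
\citep{gross1990,das2023}, (ii) least squares with random design
\citep{breiman1983,mourtada2022}, and (iii) partial regression
\citep{yule1907,frisch1933,lovell1963}. Appendix~\ref{app:related} explains what
we take from each.

\section{The Model}\label{sec:model}
We use the regression model of \citet[Section~4]{das2023}.

{\bf Data.~} Node $0$ is the root and nodes $1,\dots,K$ are its children. At
time $t\in[n]$ their values are
\[
y_{t,0}=\theta_0^\top x_t+\eta_t,\qquad y_{t,i}=a_{t,i}\,y_{t,0}\quad(i\in[K]).
\]
Here $x_t\sim\mathcal N(0,\Sigma)$ in $\R^d$, and the noise $\eta_t$ has mean
$0$ and variance $\sigma^2$. The proportions $a_t\in\R^K$ have
$\E[a_{t,i}]=p_i$ and $\Var[a_{t,i}]=s_i$. The $3n$ variables $x_t,\eta_t,a_t$
are independent, and the laws of $\eta_t$ and $a_t$ are otherwise arbitrary.
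Child $i$ has regression vector $\theta_i=p_i\theta_0$.

{\bf Estimators.~} Let $X$ have rows $x_t^\top$, and let
$y^{(i)}=(y_{t,i})_{t\in[n]}$. The bottom-up and top-down estimators of
$\theta_i$ are
\[
\bu_i=\OLS(y^{(i)}),\qquad \td_i=\hat p_i\,\hat\theta_0,
\]
where
\[
\hat\theta_0=\OLS(y^{(0)}),\qquad
\hat p_i=\frac1n\sum_{t=1}^n\frac{y_{t,i}}{y_{t,0}}=\frac1n\sum_{t=1}^n a_{t,i}.
\]
An estimator $\hat\theta_i$ has excess risk
$r(\hat\theta_i)=(\hat\theta_i-\theta_i)^\top\Sigma(\hat\theta_i-\theta_i)$.

As is implicit in \citet{das2023}, we take $\Sigma$ invertible, $y_{t,0}\ne0$
almost surely, and $n\ge d+2$. These conditions are needed for the estimators
and the formulas below to make sense.

\section{Theoretical comparison of the two approaches}
The following is the main theorem of \citet{das2023}. We prove it in
Appendix~\ref{app:theorem}.

\begin{theorem}[Bottom-up and top-down excess risks]\label{thm:main}
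In the model of Section~\ref{sec:model},
\[
\sum_{i=1}^K\E[r(\bu_i)]\ \ge\ \sum_{i=1}^K(s_i+p_i^2)\,\frac{d}{n-d-1}\,\sigma^2
\]
and
\[
\sum_{i=1}^K\E[r(\td_i)]
=\frac{\sum_{i=1}^K s_i}{n}\,\theta_0^\top\Sigma\theta_0
+\left(\frac{\sum_{i=1}^K s_i}{n}+\sum_{i=1}^K p_i^2\right)\frac{d}{n-d-1}\,\sigma^2 .
\]
\end{theorem}

Both expressions come from Equation~\eqref{eq:product}. When $\Sigma=I$,
regression turns noise of variance $\sigma^2$ into an error of variance
$\sigma^2/(n-d-1)$ in each coefficient. For bottom-up we apply
\eqref{eq:product} before this step, with a multiplier of variance $s_i$. For
top-down we apply it afterwards, with a multiplier of variance $s_i/n$.

For Dirichlet proportions, \citet{das2023} deduce that the ratio of the risks is
$\Omega(\min(K,d))$, assuming $n\ge2d$ in their proof. The version below, proved
in Appendix~\ref{app:corollary}, has an explicit constant and does not need that
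assumption.

\begin{corollary}\label{cor:dirichlet}
Let each $a_t$ have the Dirichlet law with parameters $(1/K,\dots,1/K)$, and let
$\theta_0^\top\Sigma\theta_0=\sigma^2>0$. Then for every $n\ge d+2$,
\[
\frac{\sum_{i=1}^K\E[r(\bu_i)]}{\sum_{i=1}^K\E[r(\td_i)]}\ \ge\ \frac{\min(K,d)}{3}.
\]
\end{corollary}

\section{Conclusion}
We derived the risk comparison of \citet{das2023} from one orthogonal projection
and the variance of a product. The proof traces the advantage of top-down to the
averaging of the proportions, which replaces $s_i$ by $s_i/n$. It relies on the
proportions being independent of the root. A natural next question is what
survives when they depend on the covariates or on the past.

\appendix

\section{Related Work}\label{app:related}
{\bf Hierarchical Forecasting:~} Averaging past proportions is one of the
disaggregation rules studied by \citet{gross1990}. Recently, \citet{zambon2026}
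gave a scalable probabilistic top-down method, and \citet{yang2026} bounded the
excess risk of a coherent kernel estimator.

The closest work is the original proof of Theorem~\ref{thm:main} by
\citet{das2023}. It obtains the root risk from a trace identity and the
inverse-Wishart mean, and then expands both child errors around
$p_i\hat\theta_0$. For bottom-up, it shows that a cross term vanishes, bounds
the trace of a product of four matrices, and quotes the inverse-Wishart mean
again. In our proof, Equation~\eqref{eq:product} takes the place of both
expansions, and a single projection takes the place of the traces and the
Wishart theory.

{\bf Least Squares with Random Design:~} The value $\sigma^2d/(n-d-1)$ of the
root risk is classical \citep{breiman1983}, and is usually obtained from the
inverse-Wishart mean \citep[e.g.,][]{rosset2020}. \citet{mourtada2022} turns an
upper bound on the conditional noise variance into an upper bound on the risk.
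Our bottom-up step uses the same monotonicity in the opposite direction.

{\bf Partial Regression:~} Equation~\eqref{eq:error} below is the formula of
\citet{yule1907}, \citet{frisch1933} and \citet{lovell1963} for a single
coefficient; see \citet{ding2021} for its use with standard errors. The
chi-square law behind Equation~\eqref{eq:chi} is also standard. It underlies the
inverse-Wishart mean \citep[Section~3.2]{muirhead1982}, and the same projection
appears in the negative second moment identity of \citet{tao2010}. Our saving
comes from using one vector for both purposes, so that the inverse Gram matrix
never has to be analyzed.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
Replacing $x_t$ by $\Sigma^{-1/2}x_t$ and $\theta_0$ by $\Sigma^{1/2}\theta_0$
preserves the node values, and multiplies every $\theta_i$ and its estimators by
$\Sigma^{1/2}$. So we may assume $\Sigma=I$. Then $X$ has independent standard
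normal entries, and $r(\hat\theta_i)=\sum_j(\hat\theta_i[j]-\theta_i[j])^2$.

Fix $j\in[d]$, and let $u\in\R^n$ be the component of the $j$-th column of $X$
orthogonal to the other $d-1$ columns. Given those columns, which are almost
surely linearly independent, $u$ is a standard Gaussian vector in a subspace of
dimension $k=n-d+1\ge3$. So $\|u\|^2$ has the chi-square density
$f_k(z)=z^{k/2-1}e^{-z/2}/(2^{k/2}\Gamma(k/2))$. Integrating
$f_k(z)/z=f_{k-2}(z)/(k-2)$ gives
\begin{equation}\label{eq:chi}
\E\,\|u\|^{-2}=\frac1{n-d-1}.
\end{equation}

By construction, $u^\top Xv=\|u\|^2\,v[j]$ for all $v\in\R^d$. Also, $u$ lies in
the column space of $X$, so $\hat\theta=\OLS(y)$ satisfies
$u^\top X\hat\theta=u^\top y$. Taking $v=\hat\theta-\theta$ for any fixed
$\theta\in\R^d$, we get
\begin{equation}\label{eq:error}
\hat\theta[j]-\theta[j]=\frac{\sum_t u_t\,(y_t-\theta^\top x_t)}{\|u\|^2}.
\end{equation}
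If, given $X$, the $y_t$ are uncorrelated with means $\theta^\top x_t$, then this
error has conditional mean zero, and
\begin{equation}\label{eq:mse}
\E\big[(\hat\theta[j]-\theta[j])^2\big]
=\E\left[\frac{\sum_t u_t^2\,\Var[y_t\mid X]}{\|u\|^4}\right].
\end{equation}
This applies to every node $i\in\{0,\dots,K\}$, with $y=y^{(i)}$ and
$\theta=\theta_i$.

\subsubsection{Excess risk of the top-down approach}
At the root, $\Var[y_{t,0}\mid X]=\sigma^2$. By
\eqref{eq:chi}--\eqref{eq:mse}, $\hat\theta_0[j]$ has mean $\theta_0[j]$ and
variance $\sigma^2/(n-d-1)$. The average $\hat p_i$ depends only on the
proportions, so it is independent of $\hat\theta_0$, and it has mean $p_i$ and
variance $s_i/n$. The product $\td_i[j]=\hat p_i\,\hat\theta_0[j]$ therefore has
mean $\theta_i[j]$, and \eqref{eq:product} gives
\[
\E\big[(\td_i[j]-\theta_i[j])^2\big]
=\frac{s_i}{n}\,\theta_0[j]^2+\Big(\frac{s_i}{n}+p_i^2\Big)\frac{\sigma^2}{n-d-1}.
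\]
Summing over $j\in[d]$ and $i\in[K]$ proves the top-down identity.

\subsubsection{Excess risk of the bottom-up approach}
Applying \eqref{eq:product} to $y_{t,i}=a_{t,i}\,y_{t,0}$ conditionally on $X$
gives
\[
\Var[y_{t,i}\mid X]=s_i(\theta_0^\top x_t)^2+(s_i+p_i^2)\sigma^2
\ \ge\ (s_i+p_i^2)\sigma^2 .
\]
Hence, by \eqref{eq:mse} and \eqref{eq:chi},
\[
\E\big[(\bu_i[j]-\theta_i[j])^2\big]\ \ge\ (s_i+p_i^2)\,\frac{\sigma^2}{n-d-1}.
\]
Summing over $j\in[d]$ and $i\in[K]$ proves the bottom-up bound. \qed

\subsection{Proof of Corollary~\ref{cor:dirichlet}}\label{app:corollary}
The Dirichlet parameters sum to $1$, so $p_i=1/K$ and $s_i=p_i(1-p_i)/2$. Thus
$\sum_i p_i^2=1/K$ and $S:=\sum_i s_i=(1-1/K)/2$. With $R=\sigma^2d/(n-d-1)$,
Theorem~\ref{thm:main} gives
\begin{align*}
\frac1R\sum_{i=1}^K\E[r(\bu_i)]&\ \ge\ S+\frac1K\ \ge\ \frac12,\\
\frac1R\sum_{i=1}^K\E[r(\td_i)]
&\ \stackrel{\text{(a)}}{=}\ \frac Sn\cdot\frac{n-d-1}{d}+\frac Sn+\frac1K
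\ =\ \frac{n-1}{n}\cdot\frac Sd+\frac1K
\ \stackrel{\text{(b)}}{\le}\ \frac{3}{2\min(K,d)},
\end{align*}
where (a) uses $\theta_0^\top\Sigma\theta_0=\sigma^2$ and (b) uses $S\le1/2$.
Dividing the first line by the second gives the claim. \qed

\end{document}
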